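# Joint Identification and Control without Prior Knowledge: One Randomized Policy for All Stabilizable and Detectable Linear Systems under Exogenous Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct one randomized output feedback policy for all stabilizable and detectable, finite-dimensional, discrete-time linear time-invariant systems with given numbers of inputs and outputs. It uses no bound on the order, the parameters or the noise. Fix any disturbance sequence independent of its coin tosses. With probability $1-\gamma$, at all times simultaneously, state and input are at most a constant times an exponentially fading maximum of past disturbances. The constant depends on the plant and is polylogarithmic in $1/\gamma$. On minimal plants with i.i.d. disturbances and non-constant measurement noise, the policy also identifies the order and the transfer function. Even for first-order plants, the bound is impossible for deterministic policies, for $\gamma=0$, and against noise that reacts to the input.

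## 1. INTRODUCTION

A controller that learns its plant online must act on a model that has not yet been validated. Somarakis et al. (2020) study this problem for a linear system with noisy state measurements and parameters in a known ball. Their identification results assume a bounded closed loop, while their stabilization result assumes successful identification. They point out this circle and ask which policies carry a safety certificate.

We answer the question with the prior knowledge removed. The certificate we seek is the one a linear controller gives on a known plant: state and input stay proportional to the recent disturbances, from the first sample on. The difficulty is that a growing signal may come from a disturbance or from a plant outside the current model class. The second case calls for more aggressive control, which in the first case ruins the certificate. Over an infinite horizon, the disturbance has infinitely many chances to cause this mistake.

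*Related Literature* Universal stabilizers need little or no prior information (Mårtensson, 1985; Miller and Davison, 1989), but they give no bound linear in the disturbance. Stochastic adaptive control dispenses with parameter bounds, but it assumes known orders and a noise model, and it controls long-run averages (Guo, 1996).

Finite-gain adaptive control goes back to Cusumano and Poolla (1988); see also Buchstaller and French (2016). The bounds closest to ours are the exponential convolution bounds of Miller and Shahab (2018), for compact parameter sets of known order. Other results cover finite model sets (Rantzer, 2021; Kjellqvist and Rantzer, 2022), fully actuated plants with known bounds (Chen et al., 2021), and a scalar pole in a known interval (Ho, 2026). These works allow disturbances that react to the input. To our knowledge, no earlier policy has a linear disturbance gain on all stabilizable and detectable plants. Limits of deterministic control for first-order plants are studied by Megretski and Rantzer (2003) and Vinnicombe (2004).

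We borrow four ideas. Random inputs separate a plant from arbitrary exogenous noise (Granichin, 2004; Simchowitz et al., 2019), as in dynamic watermarking (Satchidanandan and Kumar, 2017). Probes can be scaled to the observed signals (Chen et al., 2021). Betting gives tests that are valid at all times (Ville, 1939; Ramdas et al., 2023). Our bet uses the vector field of James and Stein (1961).

*Contribution* Theorem 8 gives one policy with a high-probability, all-time certificate on every stabilizable and detectable plant of any finite order, under disturbances independent of its coins. The decay rate can be prescribed, subject only to the modes that feedback cannot move. Theorem 9 shows that the same policy identifies minimal plants under i.i.d. disturbances with non-constant measurement noise. Safety is proved without assuming successful identification, which removes the circle. Theorem 10 shows that randomization, a positive failure probability and exogenous noise are all needed.

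The policy climbs a ladder of compact model classes. It leaves a class only when every model in it has been refuted by correlation with its own coins. The result is an existence theorem: we claim neither moderate constants nor efficient computation.

## 2. NOTATIONS & DEFINITIONS

Vector norms are Euclidean and matrix norms are induced. We write $M^+$ for the pseudo-inverse and $\mathbf e_j$ for the $j$th unit vector. For a signal $z$ and a time interval $I$, the vector $z_I$ stacks the samples in $I$.

A plant is a real triple $\theta=(A,B,C)$ with $q$ inputs, $p$ outputs and any order $n\ge0$. Its Markov parameters are $H_m=CA^{m-1}B$, and
$$\mathcal O_k=[C;\,CA;\,\dots;\,CA^{k-1}],\qquad \mathcal C_k=[A^{k-1}B,\dots,AB,B].$$
Let $h(\theta)$ be the largest modulus of an uncontrollable or unobservable eigenvalue, with $h(\theta)=0$ for minimal plants. The plant is stabilizable and detectable exactly when $h(\theta)<1$.

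The letter $c$ denotes constants that may change from line to line. They never depend on time, on the disturbance, on the coins or on $\gamma$. We put $\Lambda=\log(e/\gamma)$ for $\gamma\in(0,1)$.

We use three classical facts.

- A Lipschitz map from a subset of a Euclidean space into $\mathbb R^d$ has a Lipschitz extension to the whole space (McShane, 1934).
- Matrices of equal size satisfy $\|M^+-N^+\|\le3\max(\|M^+\|,\|N^+\|)^2\|M-N\|$ (Wedin, 1973).
- A nonnegative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$ (Ville, 1939).

## 3. PROBLEM SETUP

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\xi_t, \tag{1}$$
and the data are $z_t=(y_t,u_t)$. The model of Somarakis et al. (2020) has $C=I$ and Gaussian $w,\xi$.

### *3.1 Randomized Output Feedback*

A policy makes $u_t$ a Borel function of $y_0,\dots,y_t$ and of a random seed. Our seed is a sequence of independent fair signs $\sigma_t$, called coins. Coin $\sigma_t$ is not used before time $t$.

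*Assumption 1.* The disturbance $(x_0,w,\xi)$ is independent of the seed.

The disturbance need not be bounded, stationary or centred. By conditioning on it, we treat it as a fixed sequence unless stated otherwise.

### *3.2 Safety Certificates*

Put $d_0=\|x_0\|+\|\xi_0\|$ and $d_t=\|w_{t-1}\|+\|\xi_t\|$ for $t\ge1$. Write $\bar d_I=\max_{j\in I}d_j$. For a rate $\epsilon\in(0,1]$ let
$$D_t=\max_{0\le j\le t}\epsilon^{t-j}d_j .$$
The *realized gain* $G_\epsilon$ is the least $G\in[0,\infty]$ such that
$$\|x_t\|+\|u_t\|\le G\,D_t\qquad\text{for all }t\ge0. \tag{2}$$
No rate below $h(\theta)$ can be certified, even if the plant is known. We fix a design rate $\epsilon_0\in(0,1)$. In Section 5, $D_t$ is taken at this rate.

## 4. PRELIMINARY RESULTS

We need a deadbeat controller that is Lipschitz in the data, and a test that large disturbances cannot wear down.

### *4.1 Lipschitz Deadbeat Control*

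Let $\Theta_k$ consist of the plant of order zero and all plants of order $1\le n\le k$ such that $\|A\|,\|B\|,\|C\|\le k$ and the $n$th singular values of $\mathcal O_n$ and $\mathcal C_n$ are at least $1/k$. It is compact, as a disjoint union over the orders. The sets $\Theta_k$ increase and exhaust the minimal plants.

The *experiment* of level $k$ lasts $T=(2k+1)(q+1)$ steps. In local time its input is zero, except that
$$u_{(2k+1)i}=\eta\,\mathbf e_i\quad(1\le i\le q),\qquad \eta=\|y_{[0,k)}\|.$$
Its *record* is $Y=y_{[0,T)}$.

*Lemma 2.* There is a globally Lipschitz map $U_k$, with $U_k(0)=0$, such that for every noise-free plant in $\Theta_k$ and every initial state, the experiment followed by $u_{[T,T+k)}=U_k(Y)$ gives $x_{T+k}=0$.

*Proof.* Constants here depend only on $k,p,q$. For $\theta\in\Theta_k$ and an initial state $x$, the input $u^*=-\mathcal C_k^+A^kx_T$ steers the state to zero. We can write
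$$u^*=-\mathcal H^+f,\qquad \mathcal H=\mathcal O_k\mathcal C_k,\qquad f=\mathcal O_kA^kx_T,$$
where $\|\mathcal H^+\|\le k^2$. The vector $f$ is the output on $[T+k,T+2k)$ if the input stays zero after the experiment.

Take a second pair $(\theta',x')$ and put $\delta=\|Y-Y'\|$. By Lipschitz extension, it suffices to prove $\|u^*-u^{*\prime}\|\le c\delta$.

Observability gives $\|x\|\le c\eta$, so $Y$, $f$ and $u^*$ have norm at most $c\eta$. Also $|\eta-\eta'|\le\delta$. This settles the case $\eta\eta'=0$. Otherwise, multiplying $x'$ by $\eta/\eta'$ changes $Y'$ and $u^{*\prime}$ by at most $c\delta$. By homogeneity we may therefore assume $\eta=\eta'=1$. Both plants then receive the same input $u$, which we continue by zero.

Let $\zeta$ be the unit delay, $a=\det(I-\zeta A)$ and $N=\zeta C\operatorname{adj}(I-\zeta A)B$. Then $ay=Nu$ for $t\ge k$, and so
$$aa'(y-y')=\Delta u\quad(t\ge2k),\qquad \Delta=a'N-aN'=\sum_{j=0}^{2k}\Delta_j\zeta^j. \tag{3}$$
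At $t=(2k+1)i+j<T$ the right side equals $\Delta_j\mathbf e_i$. Hence $\|\Delta_j\|\le c\delta$ for all $j$.

The polynomial $aa'$ has bounded coefficients and constant term $1$. Since $\sum_m(H_m-H'_m)\zeta^m=\Delta/(aa')$, we get $\|\mathcal H-\mathcal H'\|\le c\delta$. For $t\ge T$ the right side of (3) vanishes, so recursion gives $\|f-f'\|\le c\delta$. Wedin's inequality completes the proof. ∎

### *4.2 A Bet on Three Coins*

For $v\in\{\pm1\}^3$, $\hat v\in\mathbb R^3$ and a constant $g$, define
$$\omega=\frac1{g^2+\|\hat v\|^2},\qquad X=\omega\Big(v^T\hat v-\frac12\Big). \tag{4}$$
Multiplying one's wealth by $1+\lambda X$ is a bet that $\hat v$ moves with $v$. The *oscillation* of a function is the diameter of its range.

*Lemma 3.* There are absolute constants $g,\tau,\lambda,\kappa>0$ such that $|\lambda X|\le1/2$ always, and the following hold for $v$ uniform on $\{\pm1\}^3$ and any function $\hat v=\hat v(v)$.

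(a) If $\hat v$ has oscillation at most $\tau$, then $\mathbb E[1+\lambda X]\le1$.

(b) If $\hat v-v$ has oscillation at most $\tau$, then $\mathbb E\big[e^{\kappa\omega}/(1+\lambda X)\big]\le1$.

(c) Whenever $\|\hat v-v\|\le\tau$, we have $\omega\ge\kappa$ and $1+\lambda X\ge e^\kappa$.

*Proof.* Take $g\ge6$ and $\tau\le1$. Then $|X|\le3\sqrt\omega\le1/2$.

Write $\hat v=b+\iota v+o(v)$, where $b$ is constant, $\|o(v)\|\le\tau$, and $\iota=0$ in (a), $\iota=1$ in (b). Put $R^2=g^2+\|b\|^2$ and $\psi(x)=x/(g^2+\|x\|^2)$.

Within distance $3$ of $b$, the quantity $(g^2+\|x\|^2)^{1/2}$ differs from $R$ by at most $3\le R/2$. Hence $\omega=R^{-2}+O(R^{-3})$ and $\omega\le4R^{-2}$, and the second derivatives of $\psi$ there are $O(R^{-3})$. All implied constants are absolute. The Jacobian
$$D\psi(b)=R^{-2}\big(I_3-2bb^T/R^2\big)$$
has norm at most $R^{-2}$ and trace at least $R^{-2}$. Since $\mathbb Ev=0$ and $\mathbb Evv^T=I_3$, Taylor's formula gives
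$$\mathbb EX=\iota\operatorname{tr}D\psi(b)-\tfrac12R^{-2}+O\big((\tau+1/g)R^{-2}\big).$$
Choose $\tau$ and $1/g$ so small that the error is at most $R^{-2}/4$. This proves (a).

In case (b) it gives $\mathbb EX\ge R^{-2}/4$. We also have $X^2\le36R^{-2}$, and $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$. With $\lambda=1/576$,
$$\mathbb E\big[1/(1+\lambda X)\big]\le1-\lambda R^{-2}/8 .$$
Thus (b) holds for every $\kappa\le\lambda/32$.

In case (c), $\omega\ge1/(g^2+9)$ and $X\ge\omega/2$, so it suffices to decrease $\kappa$. ∎

Part (b) holds however large the offset $b$ is. A disturbance that drowns the coins can pause the test but cannot turn the odds. The trace bound needs three coins for the same reason that Stein's phenomenon needs three dimensions.

## 5. THE LADDER POLICY

### *5.1 Cycles*

Time is divided into cycles, each with a level $k$ and an amplitude $r\ge0$. A cycle has three parts.

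i. *Marking.* For $j=1,\dots,q$ in turn, apply $u_t=r\sigma_t\mathbf e_j$ for three consecutive steps.

ii. *Experiment.* Run the experiment of level $k$.

iii. *Landing.* Apply $U_k(Y)$.

Its length is $L_k=3q+(2k+1)(q+1)+k$. For a cycle starting at time $s$, put $V_s=\|x_s\|+r$.

*Lemma 4.* There is a nondecreasing sequence $\Gamma_k\ge1$ such that, if the plant is in $\Theta_k$ and a cycle of level at most $k$ occupies $[s,s')$, then
$$\begin{aligned}\|x_t\|+\|z_{[s,t]}\|&\le\Gamma_k\big(V_s+\bar d_{[s,t]}\big),\qquad s\le t<s',\\ \|x_{s'}\|&\le\Gamma_k\big(V_s+\bar d_{[s,s']}\big).\end{aligned} \tag{5}$$
If the level is exactly $k$, then also $\|x_{s'}\|\le\Gamma_k\bar d_{[s,s']}$.

*Proof.* The signals are causal Lipschitz functions of $(x_s,r,w,\xi)$ that vanish at zero. Their Lipschitz constants are uniform over $\Theta_k$ and over the coins. This gives (5). At level $k$, Lemma 2 gives $x_{s'}=0$ whenever $w$ and $\xi$ vanish on the cycle, and the last claim follows. ∎

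Set
$$Q_k=\Gamma_k\epsilon_0^{-L_k},\qquad \pi_k=e^{-Q_{k+1}}.$$
The policy starts at level $1$ with $r=0$. After a cycle of level $k$ on $[s,s')$, the next amplitude is
$$r'=\frac{\|z_{[s,s')}\|}{2Q_k}\ \ge\ \frac r{2Q_k}. \tag{6}$$

### *5.2 Detectors and the Exit Rule*

The *frozen loop* of level $k$ runs cycles of level $k$ forever, numbered $0,1,2,\dots$. Started when the policy enters level $k$, it agrees with the actual loop until that level is left.

A *detector* consists of a channel $j$, an integer $l\ge1$ and a rational matrix $\Phi$ with three rows and $2l(p+q)$ columns. Consider a cycle numbered at least $l$, with $r>0$. Let $s$ be the first marking time of channel $j$ in this cycle, and put
$$v=(\sigma_s,\sigma_{s+1},\sigma_{s+2}),\qquad \hat v=\Phi\,z_{[s-l,s+l)}/r. \tag{7}$$
With all other coins fixed, $\hat v$ is a function of $v$.

The detector is *blind* on a plant if $\hat v$ always has oscillation at most $\tau$. It is *sharp* on the plant if $\hat v-v$ always has oscillation at most $\tau$. Here "always" covers all such cycles and all initial states, initial amplitudes, disturbances and other coins of the frozen loop. The *target* of the detector is the interior, relative to $\Theta_k$, of the set of plants in $\Theta_k$ on which it is blind.

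Enumerate the detectors by $i=1,2,\dots$. The $m$th reading of detector $i$ is taken in cycle $m(i+l)$, for $m\ge1$. It yields $(\omega_m,X_m)$ by (4) and (7), or $(0,0)$ if $r=0$. Only finitely many readings exist at any time. With $J_0=0$, define
$$J_m=\sum_{m'\le m}\omega_{m'},\qquad W^b_m=\prod_{m'\le m:\ J_{m'-1}\ge b-1}(1+\lambda X_{m'}),\qquad b=1,2,\dots$$
Thus a new bet starts whenever $J$ passes an integer. The detector *fires* once
$$W_m^b\ge b(b+1)\,2^i/\pi_k\quad\text{for some }b. \tag{8}$$

The *survivors* are the members of $\Theta_k$ outside the targets of all fired detectors. If there are none at the end of a cycle, the policy moves to level $k+1$ and resets the detectors. This completes the definition of the policy, which depends only on $p$, $q$ and $\epsilon_0$.

The entry time of a level is a stopping time for the coins. In the frozen loop, each reading of a detector is complete before the triple $v$ of its next reading is drawn. That triple is uniform given all other coins. Lemma 3 therefore shows that

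- if the detector is blind on the true plant, each $W^b_m$ is a supermartingale in $m$;
- if it is sharp on the true plant, $e^{\kappa J_m}/W^1_m$ is a supermartingale.

### *5.3 Analysis for a Correct Model Class*

*Proposition 5.* Let the plant be in $\Theta_{k_0}$, and let $K$ be the supremum of the levels reached.

(a) $\mathbb P(K>k)\le\pi_k$ for all $k\ge k_0$. In particular, $K$ is almost surely finite.

(b) If $K<\infty$ and level $k_0$ is entered at a time $s_0$ with $V_{s_0}\le GD_{s_0}$, then $\|x_t\|+\|u_t\|\le Q_K(G+5Q_K)D_t$ for all $t\ge s_0$.

*Proof.* Level $k\ge k_0$ can be left only if a detector that is blind on the true plant fires. By Ville's inequality and (8), this has probability at most
$$\sum_{i,b\ge1}\frac{\pi_k2^{-i}}{b(b+1)}=\pi_k.$$

For a cycle of level $k\ge k_0$ on $[s,s')$, Lemma 4 and (6) give
$$V_{s'}\le\tfrac12\epsilon_0^{L_k}V_s+2\Gamma_k\bar d_{[s,s']}\le\tfrac12\epsilon_0^{L_k}V_s+2Q_kD_{s'} .$$
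Since $\epsilon_0^{L_k}D_s\le D_{s'}$, the bound $V_s\le(G+4Q_K)D_s$ passes from each cycle to the next. Now (5) gives (b). ∎

### *5.4 Analysis for an Incorrect Model Class*

Given $l$ and a cycle numbered $\nu\ge l$, let $\delta$ be the largest $d_t$ from the start of cycle $\nu-l$ to the end of cycle $\nu+l$. Let $V$ and $r$ refer to the start of cycle $\nu$.

*Lemma 6.* Run the frozen loop of level $k$ on a minimal plant $\theta$ of order $n$.

(a) If $l\ge n$, then $V+\|z_{[s-l,s+l)}\|\le c(r+\delta)$ for every time $s$ in the cycle.

(b) Let $\theta_0\in\Theta_k$ have a transfer function different from that of $\theta$. There are $\beta>0$ and a detector with $l\ge n$ that is sharp on $\theta$, has $\theta_0$ in its target, and satisfies $r>0$ and $\|\hat v-v\|\le\tau$ whenever $\delta<\beta V$.

*Proof.* (a) By (6), the data of the previous $l$ cycles have norm at most $cr$. By observability, the state at the start of the present cycle has norm at most $c(r+\delta)$. The later data are bounded by (5), since $\theta\in\Theta_{k'}$ for some $k'\ge k$.

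(b) Let $H^0_m$ be the Markov parameters of $\theta_0$. Let $m_*$ be the first index with $H_m\ne H_m^0$, and choose a nonzero entry $(a,j)$ of the difference. Use channel $j$ and $l=\max(n,m_*+3)$. Define $f=(f_0,f_1,f_2)$ by
$$f_b=\mathbf e_a^T\Big(y_{s+m_*+b}-\sum_{m=1}^{m_*+b}H^0_m\,u_{s+m_*+b-m}\Big).$$
On the plant $\theta$, the inputs after time $s+2$ cancel from $f$. Hence
$$f=rMv+Ex_s+(\text{terms linear in }w,\xi)$$
for a fixed matrix $E$ and an invertible lower triangular matrix $M$. By observability, $x_s$ equals $Pz_{[s-n,s)}$ plus terms linear in $w,\xi$, for a fixed matrix $P$. Define a real matrix $\Phi_0$ by
$$\Phi_0z_{[s-l,s+l)}=M^{-1}\big(f-EPz_{[s-n,s)}\big).$$
On $\theta$ we then have
$$\Phi_0z_{[s-l,s+l)}=rv+\chi,\qquad\|\chi\|\le c\delta, \tag{9}$$
where $\chi$ depends only on the disturbance.

Now change $v$, keeping the other coins fixed. Three inputs change by at most $2r$ each, and every later input is a Lipschitz function of earlier data. So $z_{[s-l,s+l)}$ changes by at most $cr$, whatever the size of the disturbance. This constant is uniform over the plants in $\Theta_k\cup\{\theta\}$.

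By (9), the oscillation of $\hat v-v$ on $\theta$ is at most $c\|\Phi-\Phi_0\|$. On a plant $\theta'\in\Theta_k$, the change in $f_b$ is the change in $\mathbf e_a^T\sum_m(H'_m-H^0_m)u_{s+m_*+b-m}$, and the data before $s$ do not change. So the oscillation of $\hat v$ on $\theta'$ is at most
$$c\|\Phi-\Phi_0\|+c\max_{m\le l}\|H'_m-H^0_m\|.$$
A rational $\Phi$ close to $\Phi_0$ is therefore sharp on $\theta$ and blind on a neighbourhood of $\theta_0$.

Finally, let $\delta<\beta V$ with $\beta$ small. Part (a) gives $r>0$, $\delta\le c\beta r$ and $\|z_{[s-l,s+l)}\|\le cr$. By (9),
$$\|\hat v-v\|\le c\|\Phi-\Phi_0\|+c\beta,$$
which is at most $\tau$ for suitable $\Phi$ and $\beta$. ∎

*Proposition 7.* Let the plant be minimal, with a transfer function not realized in $\Theta_k$. With probability at least $1-\gamma$ the following holds. If level $k$ is entered at time $s_0$, then
$$c\Lambda^c\big(\epsilon_0^{t-s_0}V_{s_0}+D_t\big) \tag{10}$$
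bounds $\|x_t\|+\|u_t\|$ at every time spent at this level, and bounds $V_t$ at the exit time if there is one.

*Proof.* By Lemma 6 and compactness, finitely many detectors as in part (b) have targets that cover $\Theta_k$. Take $l$ to be the largest of their values of $l$, and $\beta$ the smallest of their values of $\beta$. Call a cycle numbered at least $l$ *quiet* if $\delta<\beta V$.

Apply Ville's inequality to $e^{\kappa J_m}/W^1_m$ for each of these detectors. With probability at least $1-\gamma$, all of them satisfy $e^{\kappa J_m}\le cW^1_m/\gamma$ for all $m$. We work on this event. By (8), a detector that has not fired then has
$$J_m\le c\Lambda. \tag{11}$$

Suppose such a detector takes consecutive readings in quiet cycles. By Lemma 3(c), each reading adds at least $\kappa$ to $J$. Within $\lceil1/\kappa\rceil$ readings a new bet starts, and by (11) its index is $b\le c\Lambda$. Each further reading multiplies $W^b$ by at least $e^\kappa$. So the detector fires within $c\log(e\Lambda)$ readings.

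Consequently there is an integer $N\le c\log(e\Lambda)$ such that, after $N$ consecutive quiet cycles and $l$ further cycles, all these detectors have fired and the level has been left.

Let cycle $\nu$ be executed at level $k$. If $\nu\ge N+2l$, one of the cycles $\nu-l-N,\dots,\nu-l-1$ is not quiet. At its start $V\le\delta/\beta$, and this $\delta$ involves only the $N+2l$ cycles preceding cycle $\nu$. Apply (5) and (6) forward from there. If $\nu<N+2l$, apply them forward from $s_0$.

In both cases at most $N+2l+1$ cycles are involved. This gives the bound $c^{N+2l+1}(\epsilon_0^{t-s_0}V_{s_0}+D_t)$ throughout cycle $\nu$ and at its end, which implies (10). ∎

## 6. PROBABILISTIC STABILIZATION AND IDENTIFICATION

We can now state the main result.

*Theorem 8.* Fix $p$, $q$ and $\epsilon_0\in(0,1)$, and use the ladder policy. Let $\theta$ be a plant of any finite order, and let $\epsilon\in[\epsilon_0,1]$ satisfy $\epsilon>h(\theta)$. There is a constant $c=c(\theta,\epsilon,\epsilon_0)$ such that, for every disturbance satisfying Assumption 1 and every $\gamma\in(0,1)$,
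$$\mathbb P\Big(\|x_t\|+\|u_t\|\le c\,\log^c(e/\gamma)\max_{j\le t}\epsilon^{t-j}d_j\ \text{ for all }t\ge0\Big)\ge1-\gamma .$$

*Proof.* First let $\theta$ be minimal. It suffices to treat $\epsilon=\epsilon_0$. Let $k_0$ be the first index for which $\Theta_{k_0}$ realizes the transfer function of $\theta$. After a change of coordinates, $\theta\in\Theta_{k_0}$.

Apply Proposition 7 at levels $1,\dots,k_0-1$, each with failure probability $\gamma/(2k_0)$. We have $V_0\le D_0$ and $\epsilon_0^{t-s}D_s\le D_t$ for $s\le t$. So, outside an event of probability $\gamma/2$, the quantity $c\Lambda^cD_t$ bounds $\|x_t\|+\|u_t\|$ at all times spent below level $k_0$. It also bounds $V_t$ at entry to level $k_0$, if that occurs.

Let $k$ be the first index with $k\ge k_0$ and $Q_{k+1}>\Lambda$. Then $Q_k\le\max(Q_{k_0},\Lambda)$, and Proposition 5(a) gives
$$\mathbb P(K>k)\le e^{-\Lambda}=\gamma/e.$$
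Proposition 5(b) completes the minimal case.

For a general plant, let $\mathcal R$ be the controllable subspace and $\mathcal N$ the unobservable subspace. Use coordinates $(x^1,x^2,x^3)$ adapted to $\mathcal R\cap\mathcal N\subset\mathcal R\subset\mathbb R^n$. Then $A$ is block upper triangular, $B=[B_1;B_2;0]$ and $C=[0,C_2,C_3]$. The plant $(A_{22},B_2,C_2)$ is minimal, and the spectral radii of $A_{11}$ and $A_{33}$ are at most $h(\theta)<\epsilon$.

Take $D_t$ at rate $\epsilon$. The component $x^3$ does not depend on the input, and $\|x^3_t\|\le cD_t$. So the policy sees the minimal plant with the fixed disturbances $w^2+A_{23}x^3$ and $\xi+C_3x^3$. Their fading maximum at rate $\epsilon_0$ is at most $cD_t$. With probability at least $1-\gamma$, we obtain
$$\|x^2_t\|+\|u_t\|\le c\Lambda^cD_t\quad\text{for all }t.$$
Finally, $x^1$ is driven by $x^2,x^3,u,w$ through $A_{11}$, so it obeys a bound of the same form. ∎

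In particular, $G_\epsilon$ is almost surely finite, and each of its moments is bounded uniformly over all disturbances. For every stabilizable and detectable plant we may take $\epsilon<1$. Then, for all horizons $T$ at once,
$$\sum_{t\le T}\big(\|x_t\|^2+\|u_t\|^2\big)\le\frac{G_\epsilon^2}{1-\epsilon^2}\sum_{t\le T}d_t^2. \tag{12}$$

The proof never requires that the correct level be reached. When the noise persists, the policy does reach it and identifies the plant.

*Theorem 9.* Let $\theta$ be minimal and $x_0$ fixed. Let the pairs $(w_t,\xi_t)$ be i.i.d. and independent of the coins, with $\xi_t$ not almost surely constant. At the start of each cycle choose any survivor $\hat\theta$. Almost surely, $\hat\theta$ eventually has the order of $\theta$, and each of its Markov parameters converges to that of $\theta$.

*Proof.* Consider a frozen loop and a detector with $l\ge n$ that is sharp on $\theta$. By Lemma 6(a), $\|\hat v\|\le c(1+\delta/r)$.

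Since $\xi_t$ is not constant, there are $a,b>0$ with $\mathbb P(\|y+\xi_t\|\ge a)\ge2b$ for every fixed vector $y$. Choose $a'$ with $\mathbb P(\delta>a')\le b$. By (6), the amplitude $r$ is at least $1/(2Q_k)$ times the norm of the last output of the previous cycle. So, given the history before the disturbances that define $\delta$, the event
$$r\ge a/(2Q_k),\qquad\delta\le a'$$
has probability at least $b$. Along readings with disjoint windows it occurs infinitely often, almost surely. Hence $J_m\to\infty$.

Conditionally on the disturbance, $e^{\kappa J_m}/W^1_m$ is a nonnegative supermartingale, so it is almost surely bounded. Thus $W^1_m\to\infty$ and the detector fires. There are countably many levels and detectors, so this holds for all such pairs at once.

By Proposition 5(a), the policy settles at a finite level $K$. There the survivors form a decreasing sequence of nonempty compact sets. By Lemma 6(b), their intersection contains no plant with a wrong transfer function. Every limit point of $\hat\theta$ is therefore a minimal realization of the true transfer function. Compactness of $\Theta_K$ gives both claims. ∎

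## 7. FUNDAMENTAL LIMITS

The exceptional event in Theorem 8 depends on the disturbance. The next result shows that this event cannot be removed, and that Assumption 1 cannot be dropped. Its deterministic case is in the spirit of Megretski and Rantzer (2003) and Vinnicombe (2004).

*Theorem 10.* Let $n=p=q=1$ and $C=1$. Let $(A,B)$ range over either of the families
$$\{(a,1):a=0,1,2,\dots\},\qquad\{(0,0)\}\cup\{(2,1/a):a=1,2,\dots\}.$$
Neither of the following can hold for every plant of the family under one policy, even with $c$ depending on the plant.

(a) $G_1\le c$ almost surely, for every fixed disturbance.

(b) $\mathbb P(G_1\le c)>1/2$ whenever $x_0,w$ are fixed and each $\xi_t$ is a function of $u_0,\dots,u_{t-1}$.

In particular, no deterministic policy satisfies the conclusion of Theorem 8.

*Proof.* Call the member $(0,B_0)$ the base plant, and let $c\ge1$ be its constant. With $x_0=0$ and $w=0$, it produces any output sequence through the noise $\xi_j=y_j-B_0u_{j-1}$, where $u_{-1}=0$. On it, $G_1\le c$ implies
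$$|u_t|\le c\max_{j\le t}|y_j-B_0u_{j-1}|\quad\text{for all }t. \tag{13}$$

Now take a member with $a\ge8c$, and let $x_0=1$, $w=0$ and $|\xi_j|\le1$. Suppose (13) holds. In the first family, induction gives $|u_t|\le3c|x_t|$ and $|x_{t+1}|\ge5c|x_t|$. In the second, it gives $|u_t|\le2c|x_t|$ and $|x_{t+1}|\ge\frac74|x_t|$. In both cases $G_1=\infty$.

Assume (b), and run this member with $\xi=0$. The base plant produces the same data with a noise that is a function of past inputs. So (13) holds with probability above $1/2$, which contradicts (b) for this member.

Assume (a). For a fixed seed, the map $\xi_{[0,t]}\mapsto y_{[0,t]}$ on the base plant is a triangular shear, so it preserves Lebesgue measure. By Fubini's theorem, the inequality in (13) at time $t$ holds for almost every seed and almost every $y_{[0,t]}$.

Drive the other member with independent $\xi_j$ uniform on $[-1,1]$. Given the seed, $y_{[0,t]}$ has a density. So (13) holds almost surely, and $G_1=\infty$ almost surely. By Fubini's theorem, the same is true for some fixed noise sequence, which contradicts (a). ∎

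## 8. APPLICATION TO QUAD-COPTER DYNAMICS

The linearized planar quad-copter of Somarakis et al. (2020) consists of two chains of integrators. Its sampled pair $(\mathcal A,\mathcal B)$ is controllable for all nonzero values of mass, inertia and arm length. A faulty embedded gain $\mathcal K$ gives (1) with
$$A=\mathcal A-\mathcal B\mathcal K,\qquad B=\mathcal B,\qquad C=I,$$
which is minimal for every $\mathcal K$.

Take $p=6$, $q=2$ and $\epsilon_0=0.6$, the margin used in that study. Theorem 8 certifies this rate for the linearized model from time zero. The policy is told nothing about the airframe, the fault or the noise.

Let $w_t\sim\mathcal N(\mu,\Sigma)$ and $\xi_t\sim\mathcal N(0,\Xi)$ be independent white sequences, with $\Xi\ne0$. By the proof of Theorem 9, every limit point of the survivors $(\hat A,\hat B,\hat C)$ is similar to $(A,B,I)$. Hence, almost surely,
$$\hat C\hat A\hat C^{-1}\to A,\qquad\hat C\hat B\to B.$$
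By (12), the data are almost surely bounded in mean square. So the residuals $y_{j+1}-Ay_j-Bu_j$, computed with the latest estimates, have sample mean and covariance converging to $\mu$ and $\Sigma+\Xi+A\Xi A^T$. If $\Xi$ is known, as in that study, the whole identification vector $(A,\mu,\Sigma)$ is recovered without a prior ball.

## 9. DISCUSSION

Under exogenous disturbances, a high-probability safety certificate requires only that the plant be stabilizable and detectable, which is also required when the plant is known. Private coins take the place of prior bounds, and Theorem 10 shows that a deterministic policy cannot do the same.

Several limits remain. We have not estimated the constants, and exponential growth with the dimension is unavoidable for unknown plants in general (Chen and Hazan, 2021). Unmodelled finite-dimensional linear time-invariant dynamics are covered whenever the enlarged plant is stabilizable and detectable. Nonlinear or time-varying perturbations are not covered, because they react to the input. We have also given no identification rate, and the policy never hands over to a fixed linear controller. An efficient version, and a version for plants with recurring faults, are open.

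## REFERENCES

Buchstaller, D. and French, M. (2016). Robust stability for multiple model adaptive control, Parts I and II. *IEEE Transactions on Automatic Control*, 61(3).

Chen, X., Ghai, U., Hazan, E., and Megretski, A. (2021). Robust online control with model misspecification. arXiv:2107.07732.

Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. In *Conference on Learning Theory*, 1114–1143.

Cusumano, S.J. and Poolla, K. (1988). Adaptive control of uncertain systems: A new approach. In *American Control Conference*, 355–359.

Granichin, O. (2004). Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Transactions on Automatic Control*, 49(10).

Guo, L. (1996). Self-convergence of weighted least-squares with applications to stochastic adaptive control. *IEEE Transactions on Automatic Control*, 41(1), 79–89.

Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

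James, W. and Stein, C. (1961). Estimation with quadratic loss. In *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 361–379.

Kjellqvist, O. and Rantzer, A. (2022). Learning-enabled robust control with noisy measurements. arXiv:2202.08363.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2), 87–91.

McShane, E.J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12), 837–842.

Megretski, A. and Rantzer, A. (2003). Lower and upper bounds for optimal L2 gain nonlinear robust control of first order linear system. Report 41, Institut Mittag-Leffler.

Miller, D.E. and Davison, E.J. (1989). An adaptive controller which provides Lyapunov stability. *IEEE Transactions on Automatic Control*, 34(6), 599–609.

Miller, D.E. and Shahab, M.T. (2018). Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability. *Mathematics of Control, Signals, and Systems*, 30.

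Ramdas, A., Grünwald, P., Vovk, V., and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38(4), 576–601.

Rantzer, A. (2021). Minimax adaptive control for a finite set of linear systems. In *Learning for Dynamics and Control*.

Satchidanandan, B. and Kumar, P.R. (2017). Dynamic watermarking: Active defense of networked cyber-physical systems. *Proceedings of the IEEE*, 105(2), 219–240.

Simchowitz, M., Boczar, R., and Recht, B. (2019). Learning linear dynamical systems with semi-parametric least squares. In *Conference on Learning Theory*, 2714–2802.

Somarakis, C., Matei, I., Zhenirovskyy, M., de Kleer, J., Chowdhury, S., and Rai, R. (2020). Joint identification and control in hybrid linear systems. In *21st IFAC World Congress*.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Vinnicombe, G. (2004). Examples and counterexamples in finite L2-gain adaptive control. In *Mathematical Theory of Networks and Systems*.

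Wedin, P.Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13, 217–232.
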